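# When the Wrong Link Takes the Blame: An Exact Threshold for Stop-Gradient Credit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia et al. (2026) learn process reward models from outcome labels with Softmax-Weighted-Sum (SWS) pooling, and prove that their loss is Bayes consistent at low temperature. Their algorithm, however, detaches the pooling weights, so it does not descend that loss. We ask when the algorithm itself finds the true step labels.

For stochastic gradient descent with one logit per prefix, we determine the exact threshold for every positive, continuous, nondecreasing weight function. Suppose trajectories have at most $N$ steps and every correct prefix succeeds with probability at least $1/(M+1)$. The critical inverse temperature of SWS is then $(M+1)W((N-1)/e)$, up to an error exponentially small in $M$, where $W$ is the Lambert function. Above the critical temperature, training can settle on wrong labels even when the loss is provably consistent. Below it, training converges almost surely but can need $N^{\Omega(M)}$ steps. Replacing the softmax weights by $(1-p)^{-1/2}$ gives convergence for every $M$ and $N$, at a polynomial rate and with no temperature to choose.

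## 1 Introduction

A process reward model (PRM) scores each prefix of a reasoning trajectory, and is commonly judged by whether it locates the first error (Lightman et al., 2024; Zheng et al., 2025). The LCA framework of Jia et al. (2026) trains a PRM from outcome labels through Multiple Instance Learning (MIL). It averages the predicted error probabilities of the prefixes with softmax weights and fits this average to the outcome. During backpropagation the weights are treated as constants.

Two kinds of theory bear on this procedure.

- ***Analyses of minimizers.*** Jia et al. show that the true labels uniquely minimize their loss at low temperature. Kozdoba et al. (2018) identify the minimizer when each instance inherits the label of its bag.
- ***Analyses of gradients.*** Wang et al. (2019) compare pooling functions through the signs of their derivatives. Levien and GrandPre (2026) derive a phase diagram for softmax-pooled regression on Gaussian bags.

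Neither kind covers the detached update, and Jia et al. note that their theorems give no convergence guarantee. This leaves a basic question: **for which weights does stop-gradient training recover the step labels?**

The difficulty is that the loss need not decrease. A correct prefix shares the blame for each later failure. As its predicted error grows, so does its share. Whether successful trajectories can undo this depends on all the other prefixes in the same bags.

We make three contributions.

- **An exact threshold.** A one-variable formula separates global convergence on all admissible distributions from failure on a reasoning tree (Theorem 3.1). The convergence proof uses one Lyapunov function for all these distributions.
- **Consequences for SWS.** We compute the critical temperature and show that training fails at some temperatures certified by the existing consistency proof. Every fixed temperature either fails or is exponentially slow in the worst case. Removing the stop-gradient does not restore global convergence.
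- **A pooling rule without a temperature.** Inverse-square-root weights give almost sure convergence and a polynomial error bound (Theorem 4.1).

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Bags and Reasoning Trees

Let $\mathcal X=\mathcal X^+\cup\mathcal X^-$ be a finite set of instances, with label $y(x)=1$ on $\mathcal X^+$ and $y(x)=0$ on $\mathcal X^-$. A bag $B$ is a nonempty set of at most $N$ instances, with label $y(B)=\max_{x\in B}y(x)$. Bags are drawn from a distribution $\mathbb P$ under which every instance can occur.

For $S\subseteq\mathcal X$, let $\mathcal C^+(S)$ and $\mathcal C^-(S)$ be the sets of positive and negative bags that meet $S$. Throughout, $N\ge2$ and $M\ge1$.

**Assumption 2.1 ($M$-Assumption; Jia et al., 2026).** For every $S\subseteq\mathcal X^-$,
$$\mathbb P(\mathcal C^+(S))\le M\,\mathbb P(\mathcal C^-(S)).$$

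We write $\mathcal D(M,N)$ for the class of such distributions, over all finite instance sets.

In a *reasoning tree*, instances are prefixes and a bag consists of all prefixes of one trajectory. A prefix is positive if it contains an error. Here Assumption 2.1 says exactly that every correct prefix leads to success with probability at least $1/(M+1)$. To see this, partition the trajectories that meet $S$ according to their first prefix in $S$.

### 2.2 Stop-Gradient Training

Each instance has a logit $\theta_x$ and a prediction $p_x=\sigma(\theta_x)$, where $\sigma$ is the logistic function. This is the finite counterpart of the unrestricted classifiers in the consistency theory. A weight function $\varphi$ defines the pooled prediction
$$\hat p(B)=\sum_{x\in B}w_xp_x,\qquad w_x=\frac{\varphi(p_x)}{\sum_{z\in B}\varphi(p_z)}.$$
We call $\varphi:[0,1]\to(0,\infty)$ *regular* if it is continuous and nondecreasing. SWS at temperature $\alpha$ uses $\varphi(p)=e^{p/\alpha}$.

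Put
$$a(p)=p\varphi(p),\quad d(p)=(1-p)\varphi(p),\quad A(B)=\sum_{x\in B}a(p_x),\quad D(B)=\sum_{x\in B}d(p_x).$$
With the weights detached, the negative gradient of the bag cross-entropy is zero outside $B$. For $x\in B$ it equals
$$g_x=p_x(1-p_x)\varphi(p_x)\cdot\begin{cases}1/A(B),&y(B)=1,\\-1/D(B),&y(B)=0.\end{cases}\tag{1}$$
In particular $|g_x|\le1$.

Training draws independent bags $B_0,B_1,\dots$ and sets $\theta^{n+1}=\theta^n+\eta_n\,g(B_n,\theta^n)$. We fix deterministic step sizes with
$$0<\eta_n\le\tfrac15,\qquad \sum_n\eta_n=\infty,\qquad\sum_n\eta_n^2<\infty.\tag{2}$$
The elapsed time is $T_n=\sum_{k<n}\eta_k$. The error in round $n$ is
$$\mathrm{err}_n=\Pr\big(|p^n_x-y(x)|\ge\tfrac14\text{ for some }x\in B_n\big).$$

## 3 Analysis

### 3.1 The Capacity of a Weight Function

**Definition 3.1 (Capacity).** For regular $\varphi$, let
$$M_c(\varphi,N)=\min_{0\le p\le1}\ \frac{\varphi(1)+(N-1)\,p\,\varphi(p)}{\varphi(0)+(N-1)(1-p)\,\varphi(p)}.\tag{3}$$

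To read this formula, consider $N-1$ correct prefixes that share a prediction $p$, followed by a last step whose label has been learned. The numerator is $A(B)$ when the last step is wrong. The denominator is $D(B)$ when it is right. By (1), their ratio is the failure odds at which the upward and downward updates of $p$ balance.

Our main theorem shows that no other distribution, however its bags overlap, has a lower threshold.

**Theorem 3.1 (Exact threshold).** *Let $\varphi$ be regular.*

1. *If $M<M_c(\varphi,N)$, then for every $\mathbb P\in\mathcal D(M,N)$ and every initialization, $p_x^n\to y(x)$ almost surely for all $x$.*
2. *If $M>M_c(\varphi,N)$, there is $b>0$ with the following property. For every $\delta>0$, some reasoning tree in $\mathcal D(M,N)$ has a correct first step $x$, shared by all trajectories, such that training from $\theta^0=0$ gives $\liminf_n p^n_x\ge b$ with probability at least $1-\delta$.*

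Part 1 rests on one observation. For positive numbers $\rho_x$ and $c$, the ratio $\sum_{x\in B}\rho_x/(c+\sum_{x\in B}\rho_x)$ is the probability that $B$ meets a suitable random set. Assumption 2.1 therefore controls such ratios. We construct a potential whose drift is bounded by them, and the construction works for every $M<M_c$.

### 3.2 The Critical Temperature of SWS

Let $u=W((N-1)/e)$, so that $ue^u=(N-1)/e$. Then $u>0.278$ and $u=\Theta(\log N)$.

**Corollary 3.2 (Critical temperature).** *There is a unique $\alpha_c=\alpha_c(M,N)$ such that SWS falls under part 1 of Theorem 3.1 for $\alpha<\alpha_c$ and under part 2 for $\alpha>\alpha_c$. If $MN\ge8$, then $1/\alpha_c=(M+1)s$, where $s$ is the unique solution in $[1/M,\infty)$ of*
$$se^s\big(1-Me^{-(M+1)s}\big)=\frac{N-1}{e}.\tag{4}$$
*As $M\to\infty$, uniformly in $N$,*
$$\frac1{\alpha_c}=(M+1)u+O\big(M^2e^{-M/4}\big).$$

Jia et al. prove that the true labels uniquely minimize the SWS loss on $\mathcal D(M,N)$ whenever
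$$\alpha<\frac1{2(u+1)}\quad\text{and}\quad-\log\big(\alpha(2u+1)\big)+M\log(1-\alpha u)>0.\tag{5}$$
These conditions appear in the proof of their unique-minimizer theorem. They do not suffice for training.

**Corollary 3.3 (Consistent loss, wrong limit).** *Let $M\ge15$ and $\alpha=1/((M+1)u)$. Then (5) holds. Yet for every $\delta>0$ there is a reasoning tree in $\mathcal D(M,N)$ on which SWS training from $\theta^0=0$ fails with probability at least $1-\delta$, in the following sense. From some round on, the correct first step shared by all trajectories has predicted error probability above $1/2$.*

On this event, the first-error verdict at threshold $1/2$ is wrong on every trajectory.

## 4 Method

Formula (3) also shows how to choose weights. Taking $p=0$ gives
$$M_c(\varphi,N)\le\frac{\varphi(1)}{N\varphi(0)},$$
and equality holds whenever $(1-p)\varphi(p)\le\varphi(0)$ for all $p$. So a weight range $\varphi(1)/\varphi(0)$ just above $MN$ is enough, and no range below $MN$ is. Softmax needs a range of about $e^{(M+1)u}$, because $(1-p)e^{p/\alpha}$ has a tall peak at $p=1-\alpha$.

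We remove the peak by using
$$\varphi_L(p)=\min\{L,\ (1-p)^{-1/2}\},$$
keeping the cross-entropy and the stop-gradient. For finite $L\ge1$ the capacity is $L/N$, the largest possible for that range. The choice $L=\infty$ has no parameter, and its updates still satisfy $|g_x|\le1$.

**Theorem 4.1 (Polynomial convergence).** *Let $\mathbb P\in\mathcal D(M,N)$ and $4MN\le L\le\infty$. Assume only the first two conditions in (2). Training with $\varphi_L$ converges almost surely to the true labels from every initialization. From $\theta^0=0$,*
$$\sum_{k<n}\eta_k\,\mathrm{err}_k\le C\,M^2N^2|\mathcal X|\,\min\Big\{NL,\ \sqrt{N(|\mathcal X|+T_n)}\Big\},$$
*where $C$ is an absolute constant.*

Thus the single rule $L=\infty$ recovers all labels whenever every negative instance occurs in some negative bag. With constant step $1/5$, its average error over $n\ge|\mathcal X|$ rounds is $O(M^2N^{5/2}|\mathcal X|/\sqrt n)$. If $M$ and $N$ are known, the cap $L=4MN$ gives $O(M^3N^4|\mathcal X|/n)$. Neither bound depends on how rare an instance is.

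## 5 Comparisons

We consider three further questions.

- **RQ1:** What do the temperatures used in practice guarantee?
- **RQ2:** Can a well-chosen temperature match Theorem 4.1?
- **RQ3:** Does SWS converge globally if the weights are not detached?

### 5.1 Temperatures Used in Practice (RQ1)

Table 1 evaluates (3) at three temperatures used by Jia et al.

| $\alpha$ | Capacity $M_c$ | Success probability needed at every correct prefix |
|---|---|---|
| 1 | 0.27 | 50% is not enough |
| 0.2 | 3.49 | about 22% |
| 0.03 | 29.3 | about 3.3% |

*Table 1: Worst-case thresholds for SWS with $N=10$.*

For $M=29$ and $N=10$, softmax needs a weight range above $10^{14}$. The weights $\varphi_L$ need only a range above $290$.

### 5.2 Tuning the Temperature (RQ2)

**Theorem 5.1 (Every temperature fails or is slow).** *There are constants $n_0$ and $c_0>0$, depending only on the step sizes (2), such that the following holds for all $M\ge8$ and $N\ge2$. Train SWS from $\theta^0=0$.*

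1. *If $1/\alpha\le(M+1)u$, some reasoning tree in $\mathcal D(M,N)$ has $\liminf_n\mathrm{err}_n\ge1/2$.*
2. *If $1/\alpha>(M+1)u$, some reasoning tree in $\mathcal D(M,N)$ with $n_0+2$ prefixes has $\mathrm{err}_n\ge c_0$ whenever $n\ge n_0$ and $T_n\le\frac15e^{(M+1)u/10}$.*

Theorem 4.1 applies with the same step sizes and the same initialization. The change of weights therefore improves the worst-case dependence of the elapsed time on $M$ from exponential to polynomial.

### 5.3 Removing the Stop-Gradient (RQ3)

**Proposition 5.2 (Full gradients).** *Let $N\ge6$. For every $\alpha>0$, there are a reasoning tree in $\mathcal D(1,N)$ and an initialization from which stochastic gradient descent on the SWS loss, without detaching, almost surely does not converge to the true labels.*

Jia et al. argue from a gradient calculation and an ablation that detaching helps. Corollary 3.2 and Proposition 5.2 prove a precise version of this. For $N\ge6$, the detached update has an interval of globally convergent temperatures, while the full gradient has none.

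## 6 Conclusion

Stop-gradient credit assignment has its own convergence threshold, given by (3), and consistency of the forward loss does not imply convergence. For softmax, meeting the threshold forces a temperature so low that learning can take exponential time. Inverse-square-root weights avoid both the trap and the slowdown.

## Limitations

The model has one logit per instance and noiseless bag labels. In this setting the labels could be recovered by recording which instances appear in negative bags. Our results therefore concern the behavior of the training rule, and they give no generalization guarantee for a shared neural backbone. We have not trained a language model with $\varphi_L$.

The failure results are worst-case, and their trees depend on the step sizes. They concern the predicted probabilities, and do not exclude recovering the labels with a separately tuned decision threshold. Theorem 5.1 does not cover temperature schedules. The boundary case $M=M_c$ is left open.

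## A Related Work

### A.1 Multiple Instance Learning

The closest work is Jia et al. (2026). We take from it the reduction of PRM training to MIL, the $M$-Assumption and the detached update. The constant $u$ also appears there, in a bound on the gap between SWS and the maximum.

Softmax-weighted pooling with an adjustable temperature was studied earlier by McFee et al. (2018). Wang et al. (2019) observed that exponential weights produce false positives and explained this by the sign of the gradient. Kozdoba et al. (2018) related the tolerance for dependent instances to a frequency ratio between positive and negative bags. Sabato and Tishby (2012) gave bag-level learning guarantees under arbitrary dependence.

Levien and GrandPre (2026) study full-gradient flow with independent Gaussian background instances, in a limit of large dimension and bag size. Our threshold concerns the detached stochastic update. It holds at every finite $N$ and allows any dependence compatible with Assumption 2.1.

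### A.2 Softmax Dynamics

Related effects are known in reinforcement learning. Asadi and Littman (2017) showed that the Boltzmann operator, which has the same formula as SWS, can give value iteration several fixed points. Li et al. (2021) proved exponential lower bounds for tabular softmax policy gradient. The idea of replacing exponentials by powers to avoid plateaus appears in Mei et al. (2020). The probabilistic tools used below, namely exponential races and almost supermartingales, are classical.

## B Proof of Theorems

### B.1 Basic Tools

Let $\mathcal F_n$ be generated by $B_0,\dots,B_{n-1}$. Write $\mu_x^\pm=\mathbb P(\mathcal C^\pm(\{x\}))$ and $\mu_x=\mu_x^++\mu_x^-$. For $x\in\mathcal X^-$, Assumption 2.1 gives $\mu_x^-\ge\mu_x/(M+1)>0$. We use two standard facts.

**Almost supermartingales (Robbins and Siegmund, 1971).** Let $V_n,b_n,c_n$ be nonnegative and adapted, with $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n+b_n-c_n$. If $\sum b_n<\infty$ almost surely, then almost surely $V_n$ has a finite limit and $\sum c_n<\infty$.

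**Visits.** Let $I_n$ be i.i.d. Bernoulli variables with positive mean. If $c_n\ge0$ is deterministic and bounded with $\sum c_n=\infty$, then $\sum c_nI_n=\infty$ almost surely. This follows from Chebyshev's inequality.

**Lemma B.1 (From covers to ratios).** *Let $\mathbb P\in\mathcal D(M,N)$, $c>0$, and $\rho_x>0$ for $x\in\mathcal X^-$. Put $\rho(B)=\sum_{x\in B\cap\mathcal X^-}\rho_x$. Then*
$$\mathbb E\Big[y(B)\frac{\rho(B)}{c+\rho(B)}\Big]\le M\,\mathbb E\Big[(1-y(B))\frac{\rho(B)}{c+\rho(B)}\Big].$$

*Proof.* Take independent exponential variables $E_x$ of rate $\rho_x$ and $E$ of rate $c$. Let $S=\{x\in\mathcal X^-:E_x<E\}$. A fixed bag meets $S$ with probability $\rho(B)/(c+\rho(B))$. Average Assumption 2.1 over $S$. ∎

**Lemma B.2 (Vanishing predictions).** *Under the first two conditions in (2), $\sum_n\eta_n(p_x^n)^2<\infty$ implies $p_x^n\to0$.*

*Proof.* The function $\log\sigma$ is 1-Lipschitz, so
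$$|(p_x^{n+1})^2-(p_x^n)^2|\le(e^{2\eta_n}-1)(p^n_x)^2\le3\eta_n(p^n_x)^2.$$
Hence $(p^n_x)^2$ converges. The limit is zero because $\sum\eta_n=\infty$. ∎

**Lemma B.3 (Barrier).** *Let $\xi_n$ be adapted, with $|\xi_{n+1}-\xi_n|\le\eta_n$ and drift $m_n=\mathbb E[\xi_{n+1}-\xi_n\mid\mathcal F_n]$. Define*
$$\omega_j=\sup_{n\ge j}\eta_n+\sup_{j\le k\le l}\Big|\sum_{n=k}^{l-1}(\xi_{n+1}-\xi_n-m_n)\Big|.$$

1. *Almost surely, $\omega_0<\infty$ and $\omega_j\to0$. If $\sup_{n\ge j}\eta_n\le\lambda/2$, then $\Pr(\omega_j\ge\lambda\mid\mathcal F_j)\le16\lambda^{-2}\sum_{n\ge j}\eta_n^2$.*
2. *On any sample path, suppose that $\xi_j\ge v'$ and $\omega_j<v'-v$. Let $l\ge j$, and suppose that $m_n\ge0$ whenever $j\le n<l$ and $v<\xi_n<v'$. Then $\xi_l>v$.*

*Proof.* The martingale increments have conditional variance at most $\eta_n^2$. Part 1 follows from $L^2$ martingale convergence and the maximal inequality at level $\lambda/4$.

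If part 2 fails, let $n\in(j,l]$ be the first index with $\xi_n\le v$. Let $k\in[j,n)$ be the last index with $\xi_k\ge v'$. The drifts at indices strictly between $k$ and $n$ are nonnegative. Hence $\xi_n\ge v'-\omega_j>v$, a contradiction. ∎

For regular $\varphi$, define
$$h(p)=Md(p)-a(p)=(M-(M+1)p)\varphi(p),\qquad H=\max_{[0,1]}h,$$
$$\Gamma=\varphi(1)-M\varphi(0)-(N-1)H.$$
Then $H\ge h(0)=M\varphi(0)$. Clearing the denominator in (3) shows that $\Gamma$ has the sign of $M_c-M$.

### B.2 Proof of Theorem 3.1, Part 1

**Lemma B.4 (Positive instances).** *For regular $\varphi$, under the first two conditions in (2), $p_x^n\to1$ almost surely for every $x\in\mathcal X^+$.*

*Proof.* The instance $x$ occurs only in positive bags, so its logit never decreases. While $p_x\le1-\varepsilon$, a visit in round $n$ raises the logit by at least $\eta_n\,p_x^0\,\varepsilon\,\varphi(0)/(N\varphi(1))$. The sum of these amounts over all visits diverges almost surely. So $p_x$ eventually exceeds $1-\varepsilon$. ∎

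**Lemma B.5 (A common potential).** *Suppose $\Gamma>0$. Set $\kappa=\Gamma/(4MN)$ and $c=N(\varphi(0)+\kappa)$. There are constants $M'>M$ and $c_1>0$, and a function $\Psi:\mathbb R\to[0,\infty)$ with bounded Lipschitz derivative and $\Psi(+\infty)=+\infty$, with the following properties. Put*
$$\rho(p)=\Psi'(\sigma^{-1}(p))\,p(1-p)\varphi(p),\qquad\rho(B)=\sum_{x\in B\cap\mathcal X^-}\rho(p_x).$$

1. *$\rho(p)\ge c_1p^2(1-p)$ for all $p\in(0,1)$.*
2. *$D(B)\le c+\rho(B)$ for every negative bag.*
3. *$A(B)\ge M'(c+\rho(B))$ for every bag that contains a positive instance $z$ with $a(p_z)\ge\varphi(1)-\kappa$.*

*Proof.* As a function of $\theta=\sigma^{-1}(p)$, the quotient
$$\frac{(d(p)-\varphi(0)-\kappa/3)_+}{p(1-p)\varphi(p)}$$
is continuous. It has compact support because $d(0)=\varphi(0)$ and $d(1)=0$. Approximate it uniformly within $\kappa/(3\varphi(1))$ by a nonnegative, compactly supported Lipschitz function $\psi_0$. Define
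$$\Psi(\theta)=\int_{-\infty}^\theta\Big(\psi_0(t)+\frac{\kappa\,\sigma(t)}{3\varphi(1)}\Big)dt.$$
This function has the required regularity and growth. Property 1 holds with $c_1=\kappa\varphi(0)/(3\varphi(1))$. Since $p(1-p)\varphi(p)\le\varphi(1)$, we also have
$$\big|\rho(p)-(d(p)-\varphi(0))_+\big|\le\kappa.\tag{6}$$

By (6), $d(p)\le\varphi(0)+\kappa+\rho(p)$. Summing over a negative bag proves property 2.

For property 3, we use
$$M(d(p)-\varphi(0))_+\le a(p)+H-M\varphi(0).$$
When $d(p)\ge\varphi(0)$, this is the inequality $h(p)\le H$. Otherwise it holds because the right side is nonnegative. Combining it with (6) gives
$$a(p)\ge M\rho(p)-\big(M\kappa+H-M\varphi(0)\big),$$
where the term in parentheses is positive. The bag has at most $N-1$ negative instances, so
$$\begin{aligned}A(B)&\ge\varphi(1)-\kappa+M\rho(B)-(N-1)\big(M\kappa+H-M\varphi(0)\big)\\&=M(c+\rho(B))+\Gamma-\kappa\big(1+(2N-1)M\big)\\&\ge M(c+\rho(B))+\Gamma/2.\end{aligned}$$
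Take $M'=M+\Gamma/(2c+2N\sup_p\rho(p))$. ∎

*Proof of part 1.* Let $V_n=\sum_{x\in\mathcal X^-}\Psi(\theta_x^n)$. Let $G_n$ be the event that $a(p_z^n)\ge\varphi(1)-\kappa$ for all $z\in\mathcal X^+$. By Lemma B.4, almost surely $G_n$ holds for all large $n$.

**Step 1: The drift of the potential.** By (1),
$$\sum_{x\in\mathcal X^-}\Psi'(\theta_x)g_x=\begin{cases}\rho(B)/A(B),&y(B)=1,\\-\rho(B)/D(B),&y(B)=0.\end{cases}$$
Let $Q_n$ be the expectation on the right side of Lemma B.1, with $\rho_x=\rho(p_x^n)$. On $G_n$, Lemmas B.5 and B.1 bound the conditional mean of the displayed sum by
$$\frac1{M'}\,\mathbb E_B\Big[y(B)\frac{\rho(B)}{c+\rho(B)}\Big]-Q_n\le-\Big(1-\frac M{M'}\Big)Q_n.$$
Now $\Psi'$ is bounded and Lipschitz, and $Q_n\le1$. Hence there is a constant $C_1$ such that
$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n+C_1\eta_n^2+C_1\eta_n\mathbf 1_{G_n^c}-\Big(1-\frac M{M'}\Big)\eta_nQ_n.$$

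**Step 2: Convergence.** The two added terms are almost surely summable. By the Robbins–Siegmund theorem, almost surely $V_n$ is bounded and $\sum\eta_nQ_n<\infty$.

Fix such a path and an instance $x\in\mathcal X^-$. Since $V_n$ is bounded, $p^n_x$ stays bounded away from $1$. Moreover,
$$Q_n\ge\frac{\mu_x^-\,\rho(p_x^n)}{c+N\sup_p\rho(p)}.$$
Property 1 of Lemma B.5 now gives $\sum\eta_n(p_x^n)^2<\infty$. Lemma B.2 gives $p_x^n\to0$. ∎

### B.3 Proof of Theorem 3.1, Part 2

A *broom* with parameters $(k,K_-,K_+)$ is the following reasoning tree. Every trajectory begins with the same $k$ correct prefixes, called the *handle*, and ends with one leaf. With probability $M/(M+1)$ the leaf is uniform among $K_+$ erroneous leaves. Otherwise it is uniform among $K_-$ correct leaves. The broom belongs to $\mathcal D(M,k+1)$.

Starting from $\theta^0=0$, the handle logits remain equal. Call their value $\xi_n$, and let $p=\sigma(\xi_n)$. By (1), the drift of $\xi_n$ is a positive multiple of the average of
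$$\frac M{k\,a(p)+a(r)}-\frac1{k\,d(p)+d(z)}$$
over the predictions $r$ of the erroneous leaves and $z$ of the correct leaves. Each term has the sign of
$$k\,h(p)+Md(z)-a(r).\tag{7}$$

**Lemma B.6 (Trap).** *Suppose $0<b<M/(M+1)$ and*
$$(N-1)h(b)>\varphi(1)-M\varphi(0).\tag{8}$$
*For every $\delta>0$, there is a broom with $k=N-1$ on which $\sigma(\xi_n)>b$ for all large $n$, with probability at least $1-\delta$.*

*Proof.* By continuity, choose $b'\in(b,M/(M+1))$ and $z_0\in(0,1/2)$ such that $kh(p)>\varphi(1)-Md(z)$ for all $p\in[b,b']$ and $z\in[0,z_0]$. Then (7) is positive in each of three cases:

- (a) $p<M/(M+1)$ and $r=z=1/2$;
- (b) $p\in[b,b']$, $r=1/2$ and $z\le1/2$;
- (c) $p\in[b,b']$, $r$ is arbitrary and $z\le z_0$.

In case (a), expression (7) equals $kh(p)+h(1/2)$, where $h(p)>0$ and $h(1/2)\ge0$. In case (b), put $G=\varphi(1)-M\varphi(0)$. Monotonicity of $\varphi$ gives $a(r)-Md(z)\le G/2$, while $kh(p)>\max\{G,0\}\ge G/2$. Case (c) follows from $a(r)\le\varphi(1)$.

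We choose the numbers of leaves so that training passes through these cases in order. For times $n_0\le n_1$ to be fixed, modify training as follows. In rounds $n<n_0$, reset the drawn leaf to logit $0$ just before using it. In rounds $n_0\le n<n_1$, do this only if the leaf is erroneous. We analyze the modified process first.

**Step 1: The handle rises.** Let $\bar\xi_n$ be the handle process obtained by always taking $r=z=1/2$. Its law does not depend on $K_\pm$, and the modified $\xi_n$ has this law for $n\le n_0$. By (a), its drift is $\eta_nm(\bar\xi_n)$, where $m$ is continuous and positive on $(-\infty,\log M)$.

Lemma B.3 with $j=0$, $v'=0$ and $v=-\omega_0-1$ shows that $\bar\xi_n$ is almost surely bounded below. Fix any $v'<\log M$. If $\bar\xi_n<v'$ for all large $n$, then $m(\bar\xi_n)$ is eventually bounded away from zero. Since the martingale part converges, this forces $\bar\xi_n\to\infty$, a contradiction. So $\bar\xi_n\ge v'$ infinitely often. Lemma B.3 and $\omega_j\to0$ now give
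$$\liminf_n\bar\xi_n\ge\log M>\sigma^{-1}(b')\quad\text{almost surely}.$$

We can therefore choose $n_0$, independently of $K_\pm$ and $n_1$, so that each of the events
$$\xi_{n_0}\ge\sigma^{-1}(b'),\qquad\omega_{n_0}<\sigma^{-1}(b')-\sigma^{-1}(b)$$
has probability at least $1-\delta/5$.

**Step 2: The correct leaves are learned.** Fix $K_-\ge5n_0^2/\delta$. The logit of a correct leaf is always at most $0$, and from round $n_0$ on it never increases. While its prediction is at least $z_0$, a visit in round $n$ lowers its logit by at least $\eta_nz_0\varphi(0)/(2N\varphi(1))$.

The law of these visits does not depend on $K_+$. Hence we can choose $n_1$, independently of $K_+$, so that with probability at least $1-\delta/5$ every correct leaf has prediction at most $z_0$ from round $n_1$ on.

**Step 3: The handle stays high.** Assume the three events above. Case (b) applies in rounds $n_0\le n<n_1$, and case (c) applies afterwards. So the drift is nonnegative whenever $n\ge n_0$ and $p\in[b,b']$. Lemma B.3 gives $\sigma(\xi_n)>b$ for all $n\ge n_0$.

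**Step 4: Removing the resets.** Fix $K_+\ge5n_1^2/\delta$. The resets have no effect unless a correct leaf repeats before round $n_0$ or an erroneous leaf repeats before round $n_1$. Each of these events has probability at most $\delta/5$. A union bound over the five events completes the proof. ∎

*Proof of part 2.* Here $\Gamma<0$. Since $H>0$, the maximum of $h$ is attained in $[0,M/(M+1))$. By continuity, some $b\in(0,M/(M+1))$ satisfies (8). Apply Lemma B.6. ∎

### B.4 Proofs of Corollaries 3.2 and 3.3

For SWS, write $\beta=1/\alpha=(M+1)s$. If $s\ge1/M$, differentiation shows that $h$ is maximized at
$$p_*=\frac M{M+1}-\frac1\beta,\qquad\text{with}\qquad(N-1)H=e^\beta\,\frac{ue^u}{se^s}.\tag{9}$$

*Proof of Corollary 3.2.* We have
$$e^{-\beta}\Gamma=1-Me^{-\beta}-(N-1)\max_{0\le p\le M/(M+1)}(M-(M+1)p)\,e^{-\beta(1-p)}.$$
This is continuous and strictly increasing in $\beta$. It equals $1-MN<0$ at $\beta=0$ and tends to $1$ as $\beta\to\infty$. Its unique zero defines $\alpha_c$.

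At $s=1/M$ we have $\Gamma=e^{1+1/M}-MN$, which is negative when $MN\ge8$. The zero then has $s>1/M$, and (9) turns $\Gamma=0$ into (4).

Equation (4) implies $s>u>1/4$. For large $M$ it follows that
$$1<e^{s-u}\le\frac{se^s}{ue^u}\le\frac1{1-Me^{-M/4}}.$$
Thus $s-u=O(Me^{-M/4})$. Multiplying by $M+1$ gives the claim. ∎

**Lemma B.7 (A trap above one half).** *If $M\ge8$ and $0<\beta\le(M+1)u$, then (8) holds for some $b\in(1/2,M/(M+1))$.*

*Proof.* If $\beta\ge3$, take $b=p_*\ge8/9-1/3>1/2$. Since $s\le u$, equation (9) gives $(N-1)h(b)\ge e^\beta>e^\beta-M$.

If $\beta<3$, put $v=e^{\beta/2}<4.5$. Then $h(1/2)\ge3.5v>v^2-8\ge e^\beta-M$. Take $b$ slightly above $1/2$. ∎

*Proof of Corollary 3.3.* Since $1/u<3.6$ and $M\ge15$, we have $M+1>2+2/u$. This is the first condition in (5). The second reads
$$\log\frac{M+1}{2+1/u}>M\log\Big(1+\frac1M\Big).$$
The left side exceeds $\log(16/5.6)>1$, and the right side is below $1$. The failure of training follows from Lemmas B.6 and B.7. ∎

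### B.5 Proof of Theorem 4.1

Let $o_x=e^{\theta_x}=p_x/(1-p_x)$. The weights satisfy
$$\varphi_L\ge1,\qquad D(B)\le N,\qquad a(p_x)\le\min\{L,\sqrt{o_x}\}.$$
We use $e^t-1\le1.2t$ on $[0,1/5]$ and $e^t-1\le0.8t$ on $[-1/5,0]$.

**Step 1: The normalizer grows slowly.** A negative bag does not increase any $o_x$. A positive bag in round $k$ increases $\sum_xo_x$ by at most
$$1.2\,\eta_k\sum_{x\in B_k}\frac{p_x^2\varphi_L(p_x)}{A(B_k)}\le1.2\,\eta_k.\tag{10}$$
Let $Z_0=\sum_xo_x^0$. By the Cauchy–Schwarz inequality, in every round $k\le n$,
$$A(B_k)\le\bar A_n:=\min\Big\{NL,\sqrt{N(Z_0+1.2\,T_n)}\Big\}.$$

**Step 2: Positive instances.** As long as $(1-p_x)^{-1/2}\le L$, a visit to $x\in\mathcal X^+$ in round $k$ raises $\sqrt{o_x}$ by at least
$$\tfrac12\eta_kg_x\sqrt{o_x}\ge\frac{\eta_k(p_x^0)^{3/2}}{2\bar A_k}.\tag{11}$$
We have $\sum_{k<n}\eta_k/\bar A_k\ge T_n/\bar A_n\to\infty$. For $L=\infty$, the fact on visits therefore gives $p_x^n\to1$ almost surely. For finite $L$, Lemma B.4 gives the same conclusion.

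Call a positive instance *settled* once $(1-p_x)^{-1/2}\ge4MN$. It then has $p_x>3/4$ and $a(p_x)\ge2MN$. Let $J_k$ be the indicator that $B_k$ contains an unsettled positive instance.

Suppose $\theta^0=0$. Then (11) is at least $\eta_k/(6\bar A_k)$. Just after a visit to an unsettled instance, $\sqrt{o_x}<4MNe^{0.1}<5MN$. Summing over instances gives
$$\sum_{k<n}\eta_kJ_k\le U_n:=30MN|\mathcal X|\bar A_n.\tag{12}$$

**Step 3: Negative instances.** Let $V_k=\sum_{x\in\mathcal X^-}o_x^k$. If $J_k=1$, we use (10). If the bag is positive and $J_k=0$, we use $A(B_k)\ge2MN$. If it is negative, we use $D(B_k)\le N$. Together these give
$$V_{k+1}-V_k\le1.2\,\eta_kJ_k+\frac{\eta_k}N\sum_{x\in B_k\cap\mathcal X^-}p_x^2\varphi_L(p_x)\Big(\frac{0.6}M\,y(B_k)-0.8\,(1-y(B_k))\Big).$$
For negative $x$, we have $0.6\mu_x^+/M-0.8\mu_x^-\le-0.2\mu_x^-\le-\mu_x/(10M)$. Therefore
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+1.2\,\eta_k\mathbb E[J_k\mid\mathcal F_k]-\frac{\eta_k}{10MN}\sum_{x\in\mathcal X^-}\mu_x(p_x^k)^2.\tag{13}$$
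Almost surely all positive instances settle, after which $\mathbb E[J_k\mid\mathcal F_k]=0$. The Robbins–Siegmund theorem and Lemma B.2 give $p_x^n\to0$ on $\mathcal X^-$, for every initialization.

**Step 4: The rate.** A union bound and Markov's inequality give
$$\mathrm{err}_k\le\mathbb EJ_k+16\,\mathbb E\sum_{x\in\mathcal X^-}\mu_x(p^k_x)^2.$$
For $\theta^0=0$ we have $V_0\le Z_0=|\mathcal X|$. Take expectations in (13), sum over $k<n$, and use (12):
$$\sum_{k<n}\eta_k\,\mathrm{err}_k\le U_n+160MN\big(|\mathcal X|+1.2\,U_n\big).$$
Since $\bar A_n\ge1$, this is the stated bound. ∎

### B.6 Proof of Theorem 5.1

Part 1 follows from Lemmas B.6 and B.7 with $\delta=1/2$, together with Fatou's lemma.

For part 2, let $\lambda=\sigma^{-1}(0.8)-\sigma^{-1}(0.7)$. Choose $n_0$, depending only on the step sizes, so that $T_{n_0}\ge14$ and Lemma B.3 gives $\Pr(\omega_{n_0}\ge\lambda\mid\mathcal F_{n_0})\le1/2$. Use the broom $(1,1,n_0)$, which has $n_0+2$ prefixes.

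**Step 1: The handle gets ahead.** Let $E$ be the event that the first $n_0$ rounds draw distinct erroneous leaves. Then
$$\Pr(E)\ge2c_0:=(8/9)^{n_0}\,n_0!/n_0^{n_0}.$$
On $E$, the handle prediction $p$ increases from $1/2$. While $p\le0.8$, round $n$ raises its logit by
$$\eta_n(1-p)\frac{a(p)}{a(p)+a(1/2)}\ge\frac{\eta_n}{10}.$$
Since $\sigma^{-1}(0.8)<1.4$, we have $p\ge0.8$ at time $n_0$. At that time every erroneous leaf has logit at most $1/5$.

**Step 2: The errors receive almost no credit.** Work on $E\cap\{\omega_{n_0}<\lambda\}$, which has probability at least $c_0$. We claim that for every $n\ge n_0$ with $T_n\le e^{\beta/10}/5$, the handle has $p>0.7$ and every erroneous leaf has prediction $r\le0.6$.

The claim holds at $n_0$. Suppose it holds at times $n_0,\dots,n-1$. In each such round $j$, the logit of an erroneous leaf rises by at most
$$\eta_j\,a(r)/a(p)\le\eta_je^{-\beta/10}.$$
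So at time $n$ it is at most $2/5<\sigma^{-1}(0.6)$.

In the same rounds, suppose $p\in(0.7,0.8)$. A positive bag raises the handle logit by at least $0.1\eta_j$, and a negative bag lowers it by at most $0.8\eta_j$. Since $M\ge8$, the drift is nonnegative. Lemma B.3 gives $p>0.7$ at time $n$, which completes the induction.

The handle is correct and lies in every bag, so $\mathrm{err}_n\ge c_0$ at all these times. The hypothesis $\beta>(M+1)u$ gives the stated range. ∎

### B.7 Proof of Proposition 5.2

For SWS, $\partial\hat p/\partial p_x=w_x\big(1+\beta(p_x-\hat p)\big)$. The full update is therefore (1) multiplied by $1+\beta(p_x-\hat p)$.

**Case 1: $\beta\ge1.1$.** Take a single trajectory with six erroneous prefixes. Initialize the first prediction $p_1$ at $0.005$ and the other five at $0.995$. These five remain equal. If they exceed $p_1$ by $\Delta$, then
$$\beta(\hat p-p_1)=\beta\Delta\,\frac{5e^{\beta\Delta}}{1+5e^{\beta\Delta}}.$$
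This exceeds $1$ whenever $\beta\Delta\ge1.08$, as is true initially. In that case the first logit falls and the other five rise, so $\Delta$ grows. By induction $p_1\le0.005$ forever, although its label is $1$.

**Case 2: $\beta<1.1$.** Take the broom $(5,1,1)$ with $M=1$, and start from $\theta^0=0$. On a path where the predictions converge to the labels, the drift of $\xi_n$ divided by $\eta_np(1-p)$ tends to
$$\frac12\Big[\Big(1-\frac{\beta e^\beta}{e^\beta+5}\Big)e^{-\beta}-\frac16\Big].$$
The first term in the brackets is decreasing on $[0,1.1]$ and exceeds $0.19$ at $\beta=1.1$. So the drift is eventually positive.

The increments of $\xi_n$ have absolute value at most $2.1\eta_n$, so its martingale part converges almost surely. Hence $\xi_n$ is bounded below on almost every such path. Convergence to the labels requires $\xi_n\to-\infty$, so it has probability zero. ∎
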